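# A Short Proof of Convergence and Weak Stability of a Three-Step Scheme with Errors for Generalized Nonlinear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Kang studied a three-step scheme with errors for a complementarity problem in a Hilbert space. They proved convergence and weak stability under Lipschitz and strong monotonicity assumptions, for an explicit range of step sizes and suitably small errors. We give a short self-contained proof under the same hypotheses. A change of variables removes the summable errors from the recursion, and one computation then gives both conclusions. It also shows exactly which errors in the last step are admissible. We take the scheme in the form used in their proof. Their displayed algorithm differs in one term, and for that form we show that convergence can fail but holds if the first-step errors tend to zero.

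**Mathematics Subject Classification:** 47J20, 49J40

**Keywords:** Generalized nonlinear complementarity problem, three-step iteration with errors, contraction, stability, weak stability

## 1 Introduction and Preliminaries

A complementarity problem can often be rewritten as a fixed point equation and solved by iteration (see, for example, [1]). Noor [10] introduced three-step iterations for variational inequalities. Harder and Hicks [6] studied the stability of fixed point iterations, and Zhou, Chang and Cho [14] studied a weaker notion of stability. Liu, Ume and Kang [9] applied three-step iterations with errors to generalized nonlinear complementarity problems. Liu and Kang [8, Theorem 2.1] then obtained the convergence and weak stability theorem considered here. Their proof distinguishes three cases for the contraction constant, carries out the three-step estimate twice, and applies a quoted lemma of L. S. Liu [7] on recursive inequalities four times.

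In this paper we prove that theorem with no case distinctions, one three-step estimate and no quoted result on recursive inequalities. The idea is to add the tail of the error series to the iterate *before* taking norms. The summable errors then disappear from the recursion, and convergence and weak stability become the same statement. The argument has a one-line converse, which also yields the stability theorem [8, Theorem 2.3]. We use without proof only Banach's contraction principle and the Hilbert projection theorem [3, Chapter 5].

The individual devices are known. The Lipschitz estimate for the mapping $S$ below is the one in [8]. Splitting an error into a convergent series and a term that is small relative to the step is the decomposition condition of stochastic approximation. Its necessity and sufficiency in that setting are studied by Clark [5] and by Wang, Chong and Kulkarni [12]. Bravo and Cominetti [2] and Chandak [4] also shift the iterate by an auxiliary error sequence, in their case an averaged one. The product argument in Lemma 1.1 is the usual one for lemmas of the type in [7] and [13]. Rhoades and Şoltuz [11] compare multistep iterations with one-step iterations. Our contribution is to combine these ideas into a short proof of the theorem of [8].

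Let $H\neq\{0\}$ be a real Hilbert space, $K\subset H$ a nonempty closed convex cone, and $K^*=\{y\in H:\langle y,x\rangle\ge0 \text{ for all } x\in K\}$. Given $T,A:H\to H$ and $N:H\times H\to H$, write $Fu=N(Tu,Au)$. The *generalized nonlinear complementarity problem* asks for $u$ with

$$u\in K,\qquad Fu\in K^*,\qquad \langle Fu,u\rangle=0. \tag{1.1}$$

By the projection theorem, each $x\in H$ has a unique nearest point $x^+\in K$, characterized among the points of $K$ by

$$\langle x-x^+,v-x^+\rangle\le0\quad\text{for all } v\in K. \tag{1.2}$$

Adding (1.2) with $v=y^+$ to the same inequality with $x$ and $y$ exchanged gives $\|x^+-y^+\|^2\le\langle x-y,x^+-y^+\rangle$. Hence $\|x^+-y^+\|\le\|x-y\|$. For $\rho>0$ and $t\in(0,1]$, put

$$Sx=x^+-\tfrac{\rho}{2}F(x^+),\qquad G=(1-t)I+tS. \tag{1.3}$$

Throughout, $\{\alpha_n\},\{\beta_n\},\{\gamma_n\}$ are sequences in $[0,1]$ with $\sum_{n}\alpha_n=\infty$, and $o(1)$ denotes a real sequence tending to zero. We call a sequence $\{e_n\}\subset H$ *negligible* if

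$$e_n=c_n+\alpha_nv_n,\quad\text{where } \textstyle\sum_n c_n \text{ converges in } H \text{ and } v_n\to0. \tag{1.4}$$

A sum of negligible sequences is negligible.

**Lemma 1.1.** *Let $0\le\theta<1$ and $z\in H$, and let $\{f_n\},\{k_n\},\{e_n\}\subset H$ satisfy*

$$f_{n+1}=(1-\alpha_n)f_n+\alpha_nk_n+e_n,\qquad \|k_n-z\|\le\theta\|f_n-z\|+o(1). \tag{1.5}$$

*Then $f_n\to z$ if and only if $\{e_n\}$ is negligible.*

*Proof.* Assume (1.4), and put $w_n=\sum_{j\ge n}c_j$ and $u_n=f_n-z+w_n$. Since $c_n+w_{n+1}=w_n$, we have

$$u_{n+1}=(1-\alpha_n)u_n+\alpha_n(k_n-z+v_n+w_n).$$

As $v_n\to0$ and $w_n\to0$, the vector in the last parentheses has norm at most $\theta\|u_n\|+o(1)$. Given $\eta>0$, this $o(1)$ is at most $(1-\theta)\eta$ for all $n$ from some index $m$ on. Therefore

$$\|u_{n+1}\|-\eta\le\bigl(1-(1-\theta)\alpha_n\bigr)\bigl(\|u_n\|-\eta\bigr),\qquad n\ge m.$$

The factors $1-(1-\theta)\alpha_n$ lie in $[0,1]$, and their product over $n\ge m$ is zero because $\sum_n\alpha_n=\infty$. Hence $\limsup_n\|u_n\|\le\eta$. Since $\eta$ is arbitrary, $u_n\to0$, and so $f_n\to z$.

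Conversely, if $f_n\to z$, then $k_n\to z$, and (1.4) holds with $c_n=f_{n+1}-f_n$ and $v_n=f_n-k_n$. $\square$

**Algorithm 1.2.** Given error sequences $\{s_n\},\{q_n\},\{p_n\}\subset H$, define for $f\in H$

$$
\begin{aligned}
X_nf&=(1-\gamma_n)f+\gamma_nSf+s_n,\\
Y_nf&=(1-\beta_n)f+\beta_nSX_nf+q_n,\\
\Phi_nf&=(1-\alpha_n)f+\alpha_nSY_nf+p_n.
\end{aligned}\tag{1.6}
$$

Starting from any $z_0\in H$, set $z_{n+1}=\Phi_nz_n$.

This is the scheme that appears in formula (2.5) of [8] and in the proofs given there. The displayed Algorithm 1.5 of [8] differs from it in one term, evidently a misprint. We treat that version in Remark 2.4.

**Definition 1.3.** The mapping $N$ is *$h$-strongly monotone with respect to $T$ in the first argument*, where $h>0$, if

$$\langle N(Tx,w)-N(Ty,w),x-y\rangle\ge h\|x-y\|^2\quad\text{for all } x,y,w\in H.$$

It is *$\gamma$-Lipschitz in the first argument* if every $N(\cdot,w)$ is $\gamma$-Lipschitz, and likewise for the second argument.

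**Definition 1.4** ([6], [14]). Suppose that $\{z_n\}$ converges to a fixed point $z$ of $G$. For an arbitrary sequence $\{f_n\}\subset H$, let $\varepsilon_n=\|f_{n+1}-\Phi_nf_n\|$. The scheme is *$G$-stable* if $\varepsilon_n\to0$ implies $f_n\to z$. It is *weakly $G$-stable* if $f_n\to z$ whenever

$$\varepsilon_n=\varepsilon_n'+l_n\alpha_n,\quad\text{where } \varepsilon'_n\ge0,\ \ \textstyle\sum_n\varepsilon_n'<\infty \ \text{ and } \ l_n\to0. \tag{1.7}$$

## 2 Convergence, Stability and Weak Stability

We first prove the main theorem of [8].

**Theorem 2.1** (Liu and Kang). *Let $T$ be $\alpha$-Lipschitz and $A$ be $\beta$-Lipschitz. Let $N$ be $\gamma$-Lipschitz in the first argument, $\delta$-Lipschitz in the second, and $h$-strongly monotone with respect to $T$ in the first. Suppose that*

$$\beta_n\|s_n\|\to0,\qquad \|q_n\|\to0, \tag{2.1}$$

*and that*

$$\textstyle\sum_n\|p_n\|<\infty\qquad\text{or}\qquad \|p_n\|=d_n\alpha_n\ \text{ with } d_n\to0. \tag{2.2}$$

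*Let $\rho>0$ satisfy $\rho\delta\beta<2$ and one of the conditions*

$$\delta\beta<h,\qquad \rho<\frac{4(h-\delta\beta)}{\alpha^2\gamma^2-\delta^2\beta^2}; \tag{2.3}$$

$$\alpha\gamma<\delta\beta,\qquad \rho>\frac{4(\delta\beta-h)}{\delta^2\beta^2-\alpha^2\gamma^2}. \tag{2.4}$$

*Then*

(a) *$G$ has exactly one fixed point $z\in H$;*

(b) *the sequence $\{z_n\}$ of Algorithm 1.2 converges strongly to $z$;*

(c) *the scheme is weakly $G$-stable.*

*Proof.* We first prove (a). For $x,y\in H$, put $u=x^+$ and $v=y^+$. Then

$$Sx-Sy=\Bigl[u-v-\tfrac\rho2\bigl(N(Tu,Au)-N(Tv,Au)\bigr)\Bigr]-\tfrac\rho2\Bigl[N(Tv,Au)-N(Tv,Av)\Bigr].$$

Expanding the square shows that the first bracket has squared norm at most $R\|u-v\|^2$, where $R=1-\rho h+\frac14\rho^2\alpha^2\gamma^2$. (Here $R\ge0$, since $h\le\alpha\gamma$ by the Cauchy–Schwarz inequality.) The second bracket has norm at most $\delta\beta\|u-v\|$. Hence

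$$\|Sx-Sy\|\le\theta\|x-y\|,\qquad \theta=\sqrt R+\tfrac12\rho\delta\beta.$$

Clearing the positive denominator in either (2.3) or (2.4) gives $\rho(\alpha^2\gamma^2-\delta^2\beta^2)<4(h-\delta\beta)$, which is the inequality $R<(1-\frac12\rho\delta\beta)^2$. As $\rho\delta\beta<2$, we get $\theta<1$. By Banach's principle, $S$ has a unique fixed point $z$. Since $G-I=t(S-I)$, this proves (a).

We next prove (b) and (c) together. Let $\{f_n\}$ be any sequence in $H$. Since $S$ does not increase the distance to $z$, (1.6) gives $\|X_nf_n-z\|\le\|f_n-z\|+\|s_n\|$, and then

$$\|Y_nf_n-z\|\le\|f_n-z\|+\beta_n\|s_n\|+\|q_n\|. \tag{2.5}$$

By (2.1) and (2.5), the relations (1.5) hold with

$$k_n=SY_nf_n,\qquad e_n=p_n+(f_{n+1}-\Phi_nf_n). \tag{2.6}$$

Now assume (1.7), and write $f_{n+1}-\Phi_nf_n=\varepsilon_n\nu_n$ with $\|\nu_n\|=1$. Then

$$e_n=p_n+\varepsilon_n'\nu_n+\alpha_nl_n\nu_n.$$

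By (2.2) and (1.7), each of the three terms is either absolutely summable or $\alpha_n$ times a null sequence. Thus $\{e_n\}$ is negligible, and $f_n\to z$ by Lemma 1.1. This is the implication required in (c), and the case $f_n=z_n$, $\varepsilon_n=0$ is (b). $\square$

**Remark 2.2.** Under the hypotheses of Theorem 2.1, problem (1.1) has the unique solution $z^+=\lim_n z_n^+$. Indeed, (1.1) holds if and only if $u\in K$ and $\langle Fu,v-u\rangle\ge0$ for all $v\in K$; for the converse direction, take $v=0$ and $v=2u$. By (1.2), this means that $u=(u-\frac\rho2Fu)^+$. The point $z^+$ satisfies this equation because $z=Sz$. If $u$ satisfies it, then $u-\frac\rho2Fu$ is a fixed point of $S$, so it equals $z$ and $u=z^+$.

The converse part of Lemma 1.1 gives more without further estimates. Part (b) below is [8, Theorem 2.3].

**Theorem 2.3.** *Assume all the hypotheses of Theorem 2.1 except (2.2). Then $G$ has a unique fixed point $z$, and the following hold for every sequence $\{f_n\}\subset H$.*

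(a) *$f_n\to z$ if and only if $\{p_n+f_{n+1}-\Phi_nf_n\}$ is negligible. In particular, $z_n\to z$ if and only if $\{p_n\}$ is negligible.*

(b) *If $\inf_n\alpha_n>0$ and $p_n\to0$, then $z_n\to z$, and $f_n\to z$ if and only if $\varepsilon_n\to0$. In particular, the scheme is $G$-stable.*

*Proof.* The proof of Theorem 2.1 up to (2.6) does not use (2.2), so (a) follows from Lemma 1.1. Every negligible sequence tends to zero. If $\inf_n\alpha_n>0$, then every null sequence $e_n=\alpha_n(e_n/\alpha_n)$ is negligible. Hence (a) implies (b). $\square$

For example, take $\alpha_n=(n+1)^{-1}$ and $p_n=(-1)^n(n+1)^{-1/2}p$ with $p\ne0$. These errors are negligible, although they satisfy neither alternative in (2.2).

**Remark 2.4.** In the displayed Algorithm 1.5 of [8], the second step begins with $(1-\beta_n)x_n$, where $x_n=X_nz_n$, in place of $(1-\beta_n)z_n$. Read literally, that scheme is

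$$y_n=(1-\beta_n)x_n+\beta_nSx_n+q_n,\qquad z_{n+1}=(1-\alpha_n)z_n+\alpha_nSy_n+p_n. \tag{2.7}$$

Conclusion (b) of Theorem 2.1 is false for (2.7). Take $H=\mathbb R$, $K=[0,\infty)$, $T=A=I$ and $N(x,y)=x$, with $\alpha=\beta=\gamma=h=\rho=1$ and $\delta=\frac12$. Then $\rho\delta\beta<2$ and (2.3) hold, $Sx=x^+/2$, and $z=0$. Choose $\alpha_n=s_n=1$ and $\beta_n=\gamma_n=p_n=q_n=0$, so that (2.1) and (2.2) hold. Now (2.7) becomes $z_{n+1}=(z_n+1)^+/2$, and $z_0=1$ gives $z_n=1$ for all $n$.

If we assume in addition that $s_n\to0$, then Theorems 2.1 and 2.3 also hold for (2.7), with $Y_n$ and $\Phi_n$ redefined accordingly. The proofs are unchanged, except that $\beta_n\|s_n\|$ is replaced by $\|s_n\|$ in (2.5).
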